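# The Cost of Delay under Return Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Return decomposition rests on the expectation that a delayed reward task is as hard as its key events, however many steps separate them. We test this expectation for planning with a simulator. The environment is an arbitrary uncontrolled stochastic process, and the return is a sum of contributions of key decisions, taken by the agent or by an opponent. We prove two results. (i) With at most $k$ key decisions per episode and $b$ alternatives per decision, an $\varepsilon$-optimal strategy can be computed at the cost of $(bk/\varepsilon)^{O(k)}$ episodes. This number depends neither on the delay $T$ nor on the state space. (ii) Without a bound on the number of key decisions, $T^{\Omega(\log(1/\varepsilon))}$ episodes can be necessary for large $T$, even if the two players control only three states. Hence no polynomial of fixed degree bounds the cost of delay in such games. The same holds for nested expectations of nonexpansive maps in dimension two.

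## 1 Introduction

A reward that arrives long after its causes is difficult to assign to them. RUDDER [1] addresses this problem by writing the return as a sum of contributions of key events. Its theorems describe the ideal reward redistribution for a given policy. They do not bound the cost of finding an optimal policy. We ask whether a decomposed return **removes the delay from this cost**.

We consider tasks in which a process of any dimension and any path dependence evolves on its own. At times of their choice, the players take **key decisions**, each of which adds a contribution to the return. Multiple stopping [5] and optimal switching [4] have this form. With $k$ key decisions and $T$ steps there are about $T^k$ schedules, and the best time for one decision depends on the best strategies for all later ones.

Our first result is that **the number of episodes needed does not depend on $T$**. Our second result is that **a small controlled state is no substitute for few key decisions**. If two players may hand control back and forth, then the cost grows with an unbounded power of $T$ as the accuracy increases.

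**For an intuition,** consider a farmer who has to sow, harvest, and sell under changing weather and prices. Measuring time in seconds instead of days multiplies the delay, but should not make farming harder. Most chances to sow can be ignored, because an equally good one will follow before the next relevant chance to harvest. A chance matters only if it may be the last of its kind, and an episode contains few such chances.

**Related Work.** Sparse sampling [13] plans independently of the state space, at a cost exponential in $T$. Estimators for repeatedly nested expectations [15, 18] are also exponential in the depth. Multilevel fixed-point methods [2] avoid the curse of dimensionality, but remain exponential in other parameters. Uncontrolled inputs are exploited for learning in [16].

The closest work is that of Chen and Goldberg [8]. They solve optimal stopping, the case $k=1$, with $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ episodes. Chen [7] extends the approach to a constant number of stops. Cetin, Chen, and Goldberg [6] need a number of episodes per decision that is independent of $T$. However, their error is $\varepsilon T$, which exceeds the whole return when key decisions are few. We know of no earlier superpolynomial lower bound for uncontrolled inputs and a constant number of controlled states.

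Our proofs use multilevel Monte Carlo [10, 11], Poisson thinning [14], stopping at Poisson times [9], and the idea of eliminating dominated stopping states [17]. The lower bound builds on the observation of Hoover and Keisler [12] that processes with the same path law can differ in when information is revealed. Its reduction resembles composition arguments in query complexity [3].

## 2 Key Decisions and the Cost of Delay

**Tasks with Decomposed Return.** The *environment* is a Markov chain $x_0,\dots,x_T$ on an arbitrary measurable space. A state contains the time and may contain the whole history. We write $Pg(x)=\mathrm E[g(x_{t+1})\mid x_t=x]$.

The controlled state is a *mode* $y$ in a finite directed graph of out-degree at most $b$. Each mode is owned by the agent, who maximizes, or by the opponent, who minimizes. A task without an opponent is a Markov decision process.

Each edge $e=(y,y')$ is *available* in some set of nonterminal states and has a *contribution* $h_e(x)\in[-1,1]$. At time $t<T$, the owner of the current mode either stays or takes an available edge. Taking an edge is a *key decision*, after which the mode at time $t+1$ is $y'$. The return is paid at time $T$. It is the sum of the contributions plus a final payoff $f_y(x_T)\in[-1,1]$ of the last mode.

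The optimal values satisfy $V_y=f_y$ at time $T$. At earlier times,
$$V_y(x)=\max\Big\{PV_y(x),\ \max_{e=(y,y')\text{ available}}\big(h_e(x)+PV_{y'}(x)\big)\Big\},$$
with minima in the opponent's modes. A task has *depth* $k$ if every path in the mode graph has at most $k$ edges. Any graph with a budget of $k$ key decisions has depth $k$ once a counter is added to the mode.

**Access and Cost.** States are opaque handles. Given a state it has received, an algorithm can draw an independent successor, read the time, test availability, and evaluate $h_e$ or $f_y$. Each such call, arithmetic operation, or draw of a uniform or exponential random number costs one unit. Simulating an episode therefore costs $T$.

**Few Key Decisions Remove the Delay.** The next theorem is our main upper bound.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every task of depth $k\ge1$ and all $\varepsilon,\delta\in(0,1/2]$.*

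*(I) For any $x$ and $y$, the values $V_y(x)$ and $PV_y(x)$ can be estimated within $\varepsilon$, with probability $1-\delta$, at expected cost at most $T(bk/\varepsilon)^{ck}\log(2/\delta)$.*

*(II) From $(x,y)$, the agent has a randomized strategy whose expected return is at least $V_y(x)-\varepsilon$ against every opponent. Its expected cost over the whole episode is at most $T(bk/\varepsilon)^{ck}$.*

The proof is in Section A3. By Theorem 2 of [1], the expected rewards of an optimal redistribution are differences of consecutive $Q$-values. Part (I) provides any such difference for the optimal policy.

The decomposition cannot be dropped. Suppose that the return is an arbitrary function of the $k$ decision times. Distinguishing the zero function from one with a single rewarded schedule then takes $\Omega\big(\binom Tk\big)$ evaluations.

Without an opponent, a fee can replace the bound on the depth.

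**Corollary 1.** *Consider a task without an opponent on any mode graph. Let every contribution include a fee $\varphi\in(0,1]$. Assume that, from each $(x,y)$, the returns before fees lie in an interval of length one. Then the conclusions of Theorem 1 hold with $k=\lceil2/\varphi\rceil\lceil\log_2(2/\varepsilon)\rceil$ and a larger absolute constant.*

**Many Key Decisions Restore the Delay.** One might hope that a small number of modes is enough. The next theorem shows that it is not.

**Theorem 2.** *Let $\varepsilon\le1/48$, $D=\lfloor\log_{16}(1/(3\varepsilon))\rfloor$, and $T\ge6D$. There are two tasks with three modes, with an opponent, and with all returns in $[-1,2]$, for which the following holds. Every algorithm that estimates the initial value within $\varepsilon$ with probability $2/3$ on both tasks simulates, in expectation, at least*
$$\frac13\Big(\frac{T}{2D}\Big)^{D}$$
*terminal states.*

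The proof is in Section A4. The theorem excludes every cost bound of the form $F(\varepsilon)\,T^{O(1)}$. It also excludes a bound polynomial in $k$ and $1/\varepsilon$ in Theorem 1, since a budget of $k=T$ is no restriction.

One of the three modes has value zero. The other two values obey $V=\phi_t(PV)$ for known maps $\phi_t:\mathbb R^2\to\mathbb R^2$ that are monotone and nonexpansive in the maximum norm. Thus nested expectations can be superpolynomially hard even when no step amplifies errors.

## 3 Removing the Delay by Thinning

**Last Chances.** Group the times at which an edge is available by the approximate size of its contribution. To decide whether to keep such a time, we simulate a few continuations. We keep it if, in one of them, no time of the same group occurs before a deadline. A continuation ends at the next member of the group. Therefore all these tests together cost only a bounded number of episodes.

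**Three Phases per Mode.** We process the mode graph from its sinks backward.

**(I) Thinning with deadlines.** The deadlines are the decision times retained for the successor mode. Between them the value of the successor is a martingale. Postponing a decision within such an interval does not change the expected future return.

**(II) Evaluation.** At each kept time we estimate the value of the successor. This is a stopping problem whose number of steps does not depend on $T$. Section A2 solves it at polynomial cost.

**(III) Thinning without deadlines.** We thin again, now according to the total payoff. This resets the number of decision times, which would otherwise multiply from mode to mode.

**Why an Opponent Matters.** In Theorem 2, both players react to a tiny change in the probability of a delayed reward. Which of them profits depends on whether the change becomes known one step early. These small profits add up to a constant fraction of the reward. However, one episode carries no information about the timing, and branched episodes carry very little. The hidden timing can then serve as the delayed reward of an earlier phase, so that the costs of the phases multiply.

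**Limitations.** The constant $c$ in our proof is astronomically large, and we report no experiments. The algorithm restarts the simulator from visited states, and the players must not influence the environment. We have no upper bound that matches Theorem 2. We also do not settle tasks without an opponent that have unboundedly many key decisions and no fee.

**Conclusion.** For decomposed returns and an uncontrolled environment, boundedly many key decisions make the number of episodes independent of the delay. With unboundedly many key decisions and an opponent, the cost of delay exceeds every fixed polynomial, even for three modes.

# Appendix

## A1 Thinning by Last Chances

Let $u_0,\dots,u_T$ be a Markov chain. Some nonterminal states are *candidates*, and each candidate has one of $\ell$ *labels*. Some nonterminal states are *breaks*. Let $\beta(t)$ be the time of the first break strictly after $t$, or $T$ if there is none. A candidate at time $t$ is *last* if no candidate with its label occurs in $(t,\beta(t))$.

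*Thinning* simulates $M$ independent continuations from a candidate. Each runs until it is known whether the candidate is last. The candidate is *kept* if it is last in at least one continuation.

**Lemma A1.** *Assume that, from every state, the expected number of later breaks is at most $N$ and the expected cost of simulating the remaining episode is at most $\Gamma$. Then the following holds from every state.*

*(a) The expected number of kept candidates is at most $M\ell(N+1)$.*

*(b) Given a candidate at time $t$, the probability that no candidate with its label is kept in $[t,\beta(t))$ is at most $1/M$.*

*(c) Thinning the whole episode has expected cost $O(M\ell\Gamma)$.*

*Proof.* Let $p$ be the conditional probability that a given candidate is last. The candidate is kept with probability $1-(1-p)^M\le Mp$. Hence the expected number of kept candidates is at most $M$ times the expected number of last candidates. For each label and each value of $\beta$, at most one candidate is last. This proves (a).

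For (b), visit the candidates with the given label in $[t,\beta(t))$ until one is kept. A visit ends the search in success with conditional probability $1-(1-p)^M$. It ends the search in failure with conditional probability $p(1-p)^M$. We have
$$1-(1-p)^M=p\sum_{j<M}(1-p)^j\ge Mp(1-p)^M.$$
Summing over the visits shows that failure is at most $1/M$ times as likely as success.

For (c), each continuation has the same conditional expected cost as the corresponding segment of the actual episode. The segments that belong to one label are disjoint. ∎

## A2 Stopping Problems with Few Steps

**Theorem A1.** *Consider a Markov chain that reaches a terminal state within $H\ge1$ steps from every state, and a payoff $Z$ with values in $[0,1]$. For $\gamma,\delta\le1/2$, the value $V(v)=\sup_\tau\mathrm E_vZ(v_\tau)$ can be estimated within $\gamma$, with probability $1-\delta$, by an expected number $(H/\gamma)^{O(1)}\log(2/\delta)$ of episodes and operations.*

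We construct approximations $L_{n,i}$ of $V$. The index $i$ sets the accuracy. Increasing $n$ reduces the number of states that have to be inspected along an episode.

### A2.1 Preliminaries

We subtract from $Z$ and $V$ the martingale given by the expected terminal payoff. This term is estimated separately by averaging. Now $Z\in[-1,1]$, $V\in[0,1]$, and $|Z-PZ|\le1$. One episode yields an unbiased sample of $Z(v)$ in $[-1,1]$. Both $Z$ and $V$ vanish at terminal states, as do all approximations below.

At nonterminal states let $\mathcal Dg=g-Pg$. Then $\mathcal DV\ge0$. Backward induction gives a **maximum principle**: if $g$ vanishes at terminal states, $r\ge0$, and $\mathcal Dg\le0$ wherever $g>r$, then $g\le r$.

Let $\tau^*\ge0$ be the first time at which $V=Z$, and let $Gg(v)=\mathrm E_v\sum_{t<\tau^*}g(v_t)$. Then
$$V(v)=\mathrm E_vZ(v_{\tau^*}),\qquad G\mathcal Dg(v)=g(v)-\mathrm E_vg(v_{\tau^*}).\tag{A1}$$

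In a *timed episode*, each nonterminal state is held for an independent exponential time of mean one. Given a timed episode, a *clock* of rate $\nu$ is a Poisson process with intensity $\nu(v)$ while the state is $v$. Each tick carries a random weight in $[-1,1]$, whose law depends only on $v$ and whose mean is $w(v)$. A call to a clock receives the timed episode and a time. It uses fresh randomness and returns the next tick, if there is one.

### A2.2 Construction

Let $a_i=2^{-i}$ and $\eta=2^{-23}$. For $n,i\ge0$ we define $L_{n,i}=\sum_{j=1}^ia_j\Delta_{n,j}$ and a clock $(\nu_{n,i},w_{n,i})$ with these properties:

- **(P1)** For $i\ge1$, the function $\Delta_{n,i}$ has an unbiased sampler with values in $[-3,6]$.
- **(P2)** $Z-a_i\le L_{n,i}\le V$.
- **(P3)** $|\mathcal DL_{n,i}|\le a_i\nu_{n,i}$. For $n\ge1$, moreover, $\mathcal DL_{n,i}=a_i\nu_{n,i}w_{n,i}$.
- **(P4)** For $n,i\ge1$, we have $L_{n,i}\ge L_{n-1,i+3}-a_i/2$.

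We start with $L_{n,0}=0$ and $\nu_{n,0}=0$. For $i\ge1$ we set $L_{0,i}=Z$ and $\nu_{0,i}=2^i$. These choices satisfy the properties.

Now let $n,i\ge1$, and proceed by induction on $n$ and then on $i$. Write
$$a=a_i,\qquad X=L_{n-1,i+3},\qquad Y=L_{n,i-1},\qquad\mu=\nu_X+\nu_Y,$$
where $\nu_X$ and $\nu_Y$ are the rates of the two corresponding clocks. Let $\xi=(X-Y)_+/a$.

We have $\xi\le2$. For $i=1$ this follows from $X\le V\le2a$. For $i\ge2$, (P1) and (P4) give
$$X-Y\le(L_{n-1,i+3}-L_{n-1,i+2})+a\le 6a/8+a.$$

**Increment.** Define
$$\Phi(\xi,z)=\min\{4,\max\{\xi,(1-\eta)z\}\}.$$
Starting from $\Delta^0=0$, we define $\Delta^r(v)$ for $r=1,\dots,q$ as the expected output of the following sampler.

1. Draw a timed episode from $v$ and find the first tick of either clock. If there is none, output $0$.
2. At the state of this tick, form fresh estimates $\hat\xi\ge0$ of $\xi$ and $\hat z$ of $\Delta^{r-1}$. Let $\hat g=\Phi(\hat\xi,\hat z)-\eta$.
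3. If the tick belongs to the clock of $X$, output $\hat g$. Otherwise output $\hat g$ minus twice the weight of the tick.

The output lies in $[-2-\eta,6-\eta]$. The estimate $\hat z$ is an average of $M_0$ samples. To obtain $\hat\xi$, we write
$$\frac{X-Y}a=\sum_{j\le i+3}2^{i-j}\Delta_{n-1,j}-\sum_{j<i}2^{i-j}\Delta_{n,j},$$
average $M_08^{i+3-j}$ samples of each term with index $j$, and take the positive part. Both estimates have mean squared error $O(1/M_0)$, uniformly in $n$ and $i$. We fix an absolute constant $M_0\ge36/\eta^2$ for which their mean absolute errors sum to at most $\eta^2/8$. We fix $q$ such that $6(1-\eta)^{q-1}\le\eta/2$.

Let $g^r(v)$ be the mean of $\hat g$ in round $r$ when it is computed at $v$. Set
$$\Delta_{n,i}=\Delta=\Delta^q,\qquad L=Y+a\Delta,\qquad d=g^q-\Delta.$$
At a nonterminal state, a transition occurs at rate $1$ and a tick at rate $\mu$. Conditioning on the first event gives $(1+\mu)\Delta=P\Delta+\mu g^q-2\nu_Yw_Y$. Since $\mathcal DY=2a\nu_Yw_Y$, we obtain
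$$\mathcal D\Delta=\mu d-2\nu_Yw_Y,\qquad\mathcal DL=a\mu d.\tag{A2}$$

The function $\Phi$ is $1$-Lipschitz in $\xi$ and $(1-\eta)$-Lipschitz in $z$. In the supremum norm, for $r\ge1$,
$$\|\Delta^{r+1}-\Delta^r\|\le\|g^{r+1}-g^r\|\le(1-\eta)\|\Delta^r-\Delta^{r-1}\|+\eta^2/4.$$
Hence $\|\Delta^q-\Delta^{q-1}\|\le3\eta/4$. It follows that $|g^q+\eta-\Phi(\xi,\Delta)|\le\eta$, that is,
$$\Phi(\xi,\Delta)-\Delta-2\eta\le d\le\Phi(\xi,\Delta)-\Delta.\tag{A3}$$

**Clock.** We superpose eight independent copies of the clock of $X$ and eight of the clock of $Y$. At each tick we compute the average $\hat d\in[-6,6]$ of $M_0$ fresh unbiased samples of $d$. Then $\mathrm E|\hat d-d|\le\eta$. We retain the tick with probability $(|\hat d|+\eta)/8$ and give it the weight $\hat d/(|\hat d|+\eta)$. The retained ticks form a clock with
$$\nu=\mu(\mathrm E|\hat d|+\eta)\le\mu(|d|+2\eta),\qquad\nu w=\mu d.\tag{A4}$$

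**Verification.** Property (P1) holds by construction, and (P3) follows from (A2) and (A4).

Where $L>V$, we have $L>\max\{X,Y\}$ and therefore $\Delta>\xi\ge0$. Then (A3) gives $d\le0$, so that $\mathcal D(L-V)\le0$. The maximum principle yields $L\le V$.

Where $X-L>a/2$, we have $\Delta<\xi-1/2$. Since $\xi\le2$, we also have $\Phi(\xi,\Delta)\ge\xi$. Thus $d\ge1/8$ and $\mathcal DL\ge a\nu_X/8\ge\mathcal DX$. The maximum principle yields (P4). Finally, $L\ge Z-a/8-a/2$, which completes (P2).

### A2.3 Accuracy

Let $N_{n,i}=\|G\nu_{n,i}\|$, $n_0=\lceil\log_2H\rceil$, and $\Lambda_{n,i}=16^{(i+n_0-n)_+}$.

**Lemma A2.** *We have $N_{n,i}\le2\Lambda_{n,i}$. If $n\ge i+n_0$, then $V-L_{n,i}\le2a_i$.*

*Proof.* The case $i=0$ is immediate, and the case $n=0$ follows from $N_{0,i}\le H2^i$.

For the induction step, write $\Lambda=\Lambda_{n,i}$ and $N_Y=N_{n,i-1}$. The induction hypothesis gives $G\mu\le2\cdot16^4\Lambda+2\Lambda\le2^{18}\Lambda$. Hence $18\eta\,G\mu\le\Lambda$.

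Let $\omega=(\Delta-4)_+\in[0,2]$. By (A3), the negative part of $d$ satisfies $d_-\le8\eta+\omega$. By (A1), (A2), and (P2),
$$G(\mu d)=\frac{L-\mathrm E\,L(v_{\tau^*})}a\le1.$$
Using $|d|=d+2d_-$ in (A4), we obtain
$$G\nu\le1+\Lambda+2G(\mu\omega).\tag{A5}$$
Similarly,
$$V-L=\mathrm E\,(Z-L)(v_{\tau^*})-aG(\mu d)\le a\big(1+\Lambda+G(\mu\omega)\big).\tag{A6}$$

Suppose first that $n\ge i+n_0$, so that $\Lambda=1$. By induction, $L-Y\le V-Y\le4a$. Hence $\omega=0$, and (A5) and (A6) give both claims.

Otherwise $\Lambda\ge16$ and $N_Y\le\Lambda/8$. Where $\omega>0$, equation (A2) and $g^q\le4$ give
$$\mathcal D\omega\le\mathcal D\Delta\le-\mu\omega+2\nu_Y.$$
Where $\omega=0$, we have $\mathcal D\omega\le0$. Thus $\mu\omega\le2\nu_Y-\mathcal D\omega$ at all nonterminal states, and $G(\mu\omega)\le2N_Y+2$. Now (A5) gives $N_{n,i}\le5+3\Lambda/2\le2\Lambda$. ∎

### A2.4 Cost

*Proof of Theorem A1.* Let $K_{n,i}$ be the supremum, over starting states, of the expected number of calls caused by one call of the sampler or clock $(n,i)$. For a clock, the expectation includes the timed episode. Up to a constant factor, each call accounts for at most one episode and $H$ operations.

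A clock works in rounds. Each round calls the sixteen copies afresh, examines the earliest tick, and ends the call with probability at least $\eta/8$. Given the episode, the examined ticks form a Poisson process whose intensity depends only on the current state. Therefore every round starts at a randomized stopping time. By the strong Markov property, the bounds $K$ apply to the calls of that round.

Since $q$, $M_0$, and $\eta$ are absolute constants, there is an absolute $C$ with
$$K_{n,i}\le C\Big(\sum_{0\le j<i}8^{i-j}K_{n,j}+\sum_{0\le j\le i+3}8^{i+3-j}K_{n-1,j}\Big),\qquad K_{n,0}=K_{0,i}=1.$$
Let $C_1=\max\{16,18C\}$. Then $K_{n,i}\le C_1^{i+4n}$ by induction, because the two sums are at most $16C_1^{i+4n-1}$ and $2C_1^{i+4n-1}$.

Take $i=\lceil\log_2(4/\gamma)\rceil$ and $n=i+n_0$. By Lemma A2, $0\le V-L_{n,i}\le\gamma/2$. A bounded unbiased sample of $L_{n,i}(v)$ has expected cost $(H/\gamma)^{O(1)}$. Hoeffding's inequality completes the proof. ∎

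## A3 Tasks with Few Key Decisions

We divide all contributions and final payoffs by $k+1$. Let $M=\lceil50k^3/\varepsilon\rceil$, $\gamma=1/M$, and $N=2M^2$. We partition $[-1,1]$ into $2M$ *bins* of width $\gamma$. The *height* of a mode is the length of the longest path that starts in it.

A *marking rule* for a mode $y$ receives a nonterminal state and uses fresh randomness. It returns either nothing or a *mark*, which consists of an available edge and a number $z$.

In the *marked problem*, the owner of $y$ may stop only at a mark and then receives $z$. If the owner never stops, the payoff is $f_y(x_T)$. Let $W_y(x)$ be the value of this problem before the mark at $x$ is drawn, and let $C_y=PW_y$. We repeatedly use that additional independent randomness does not change the value of a stopping problem.

**Lemma A3.** *Every mode $y$ of height at most $j\le k$ has a marking rule with $|z|\le(j+1)/(k+1)$ such that, from every state,*

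*(a) $|W_y-V_y|\le9j\gamma$;*

*(b) the expected number of marks is at most $N$;*

*(c) simulating and marking the remaining episode has expected cost at most $\Gamma_j=O(T)(bM)^{c'j}$, where $c'$ is absolute;*

*(d) $W_y$ and $C_y$ can be estimated within $\gamma$, with probability $1-\delta$, at expected cost $M^{O(1)}\Gamma_j\log(2/\delta)$.*

*Proof.* We first derive (d) from (b) and (c). Ignore all marks after the first $4NM$. By Markov's inequality, this changes the value by at most $\gamma/2$. The successive marked states, together with their marks and a counter, form a Markov chain that ends in $x_T$ within $4NM+1$ steps. We give its initial state the worst payoff for the owner. After an affine change of payoffs, Theorem A1 applies. Each episode that it requests has conditional expected cost at most $\Gamma_j$. This proves (d).

We prove (a)–(c) by induction on $j$. A mode of height zero needs no marks. For the induction step we may assume that the agent owns $y$, since the other case follows by changing signs.

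The function $V_y$ is the value of the stopping problem with payoffs $h_e+PV_{y'}$. We replace these payoffs by $h_e+C_{y'}$. This changes the value by at most $9(j-1)\gamma$. We then make three further changes.

**Phase (I).** For each edge $e=(y,y')$, apply Lemma A1 to the environment together with the marks of $y'$. The candidates are the states at which $e$ is available. Their labels are the bins of $h_e$, and the breaks are the marks of $y'$. We allow $e$ only where it is kept. The expected number of kept pairs of a time and an edge is at most $N_1=2bM^2(N+1)$.

We claim that the value decreases by at most $3\gamma$. Suppose that an optimal unrestricted rule takes $e$ at time $t$. The restricted rule privately draws the marks of $y'$ after $t$. It takes $e$ at the first kept candidate $\sigma\in[t,\beta(t))$ with the same label. If there is none, it never stops, and we set $\sigma=\beta(t)$.

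Let $J_t=C_{y'}(x_t)$. For $s>t$, let $J_s$ be the value of the marked problem of $y'$ after the mark at time $s$ has been drawn, with $J_T=f_{y'}(x_T)$. For $t\le s<\beta(t)$, both $J_s$ and the conditional expectation of $J_{s+1}$ equal $C_{y'}(x_s)$. Optional stopping therefore gives $\mathrm E[J_\sigma\mid x_t]=C_{y'}(x_t)$.

On success, the restricted rule receives at least $h_e(x_t)-\gamma+J_\sigma$. On failure, it receives at least $-1\ge h_e(x_t)+J_\sigma-2$. By Lemma A1(b), failure has probability at most $\gamma$. This proves the claim.

**Phase (II).** For each kept pair, estimate $C_{y'}(x)$ by (d) with $\delta=\gamma/N_1$. Clip the estimate to $[-j/(k+1),j/(k+1)]$, which contains $C_{y'}(x)$, and add $h_e(x)$. The best edge at $x$ and its estimated payoff form a provisional mark.

With probability at least $1-\gamma$, all estimates in the episode are within $\gamma$. Hence the expected payoff of every stopping rule changes by at most $3\gamma$, and so does the value.

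**Phase (III).** Apply Lemma A1 to the environment together with the provisional marks. The labels are the bins of $z$, and there are no breaks. The kept provisional marks are the marks of $y$.

Waiting for the first kept mark in the same bin loses at most $\gamma$ on success. It loses at most $2$ on a failure, which has probability at most $\gamma$. Thus the value decreases by at most $3\gamma$.

The three phases together prove (a). Lemma A1(a) gives (b). Phase (I) costs $O(bM^2\Gamma_{j-1})$ per episode. Phase (II) costs $N_1M^{O(1)}\Gamma_{j-1}\log(2N_1/\gamma)$. Phase (III) multiplies the sum of these costs by $O(M^2)$. This proves (c). ∎

*Proof of Theorem 1.* Part (I) follows from Lemma A3(a) and (d), since $(k+1)(9k+1)\gamma\le\varepsilon$.

For (II), suppose that the agent enters one of its modes $y$ at a state $x$. It runs the marking rule of $y$. At each mark it computes an estimate $\hat C$ of $C_y$ with $\delta=\gamma/N$. It takes the marked edge if $z\ge\hat C-\gamma$.

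Consider the ideal rule that first projects $\hat C$ onto $[C_y-\gamma,C_y+\gamma]$. This rule continues only when continuing is optimal in the marked problem, and it loses at most $2\gamma$ when it stops. The actual rule differs from it with probability at most $\gamma$. Hence the actual rule earns at least $W_y(x)-4\gamma$ in the marked problem.

Replacing $z$ by the true payoff $h_e+PV_{y'}$ changes this expectation by at most $3\gamma+9k\gamma$. By Lemma A3(a), the expected true payoff is therefore at least $V_y(x)-25k\gamma$.

In a mode of the opponent, every stopping rule has expected true payoff at least $V_y(x)$. Induction on the height bounds the total loss by $25k^2\gamma$. In the original scale this is at most $\varepsilon$. The cost bound follows from Lemma A3(b)–(d), because the agent runs at most $k$ marking rules. ∎

*Proof of Corollary 1.* An optimal policy is at least as good as never moving. From every state and mode, it therefore takes at most $1/\varphi$ key decisions in expectation. It takes $\lceil2/\varphi\rceil$ or more with probability at most $1/2$. By the Markov property, it takes $k$ or more with probability at most $\varepsilon/2$. Ceasing to move after $k$ decisions loses at most $1$ on this event. We apply Theorem 1 with accuracy $\varepsilon/2$ to the task with budget $k$. ∎

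## A4 Tasks with Many Key Decisions

### A4.1 Construction

Let $n=\lfloor(T/D-1)/2\rfloor$ and $p=1/(4n)$. Then $2n\ge T/(2D)$. An episode consists of $D$ *phases*, followed by idle steps if necessary. Each phase has $n$ *blocks* of two steps and one closing step.

**Environment.** Every phase has a hidden *type* $\theta\in\{0,1\}$. The first transition of a block determines a hidden hazard $\pi$. For type $0$, we set $\pi=p$. For type $1$, the hazard is $0$ or $2p$ with equal probability. The second transition of the block is a *trial* that succeeds with probability $\pi$.

The hidden *status* $\sigma\in\{0,1\}$ records whether a trial of the current phase has succeeded. The status at the closing step becomes the type of the next phase. The two tasks differ only in the type of the first phase.

**Modes.** The agent owns mode $A$, in which the episode starts. The opponent owns mode $B$. Mode $E$ has no outgoing edges. The final payoff $f_A$ is the status at the end of the last phase, and $f_B=f_E=0$.

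Each phase has parameters $(a,u,s)$. For the last phase they are $(0,0,1)$. We number the blocks of a phase backward by $j=0,\dots,n-1$ and define
$$c_j=ps(1-2p)^j,\qquad u_j=u+s-s(1-2p)^j.$$
Then $u_{j+1}=u_j+2c_j\le u+s$. The available edges depend only on the time:

| Time | Edge | Contribution |
|---|---|---|
| first step of block $j$ | $B\to A$ | $-u_{j+1}$ |
| second step of block $j$ | $A\to B$ | $u_j+c_j$ |
| closing step | $B\to E$ | $a-u$ |

The preceding phase has the parameters
$$a'=a+s\big(1-(1-p)^n\big),\qquad u'=u_n,\qquad s'=\frac12\sum_{j<n}(1-p)^{n-1-j}c_j.$$
Since $(1-2p)^n\ge1/2$ and $np=1/4$, we have
$$s/16\le s'\le s/8,\qquad 0\le a'-a\le s/4,\qquad 0\le u'-u\le s/2.$$
Consequently all contributions lie in $[-1,1]$. Along any play, the contributions of the edges between $A$ and $B$ alternate in sign and do not increase in absolute value. Their sum lies in $[0,1]$, so every return lies in $[-1,2]$.

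### A4.2 The Value Depends on the Type

**Lemma A4.** *At the start of a phase of type $\theta$, we have $V_A=a'+s'\theta$ and $V_B=V_A-u'$.*

*Proof.* We proceed backward through the phases. At the closing step,
$$V_A=a+s\sigma,\qquad V_B=a-u.$$
For the last phase this is immediate. For an earlier phase, the induction hypothesis gives $PV_A=a+s\sigma$ and $PV_B=a-u+s\sigma$, so that the edge to $E$ is optimal for the opponent.

Suppose that the status is $1$. Then $V_A-V_B=u+s\ge u_{j+1}$ for all $j<n$, and neither player gains by moving within a block. The values remain $(a+s,\,a-u)$.

For status $0$, we show that $V_A=\alpha_j$ and $V_A-V_B=u_j$ at the end of block $j$, where $\alpha_0=a$ and
$$\alpha_{j+1}=(1-p)\alpha_j+p(a+s)+\theta c_j/2.\tag{A7}$$
Here $j=n$ refers to the start of the phase. The claim holds for $j=0$. Assume that it holds for $j$. At the second step of block $j$,
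$$PV_A=(1-\pi)\alpha_j+\pi(a+s),\qquad PV_A-PV_B=u_j+(\pi/p)c_j.$$
The edge $A\to B$ increases $V_A$ by $c_j$ if $\pi=0$, and does not increase it otherwise. The hazard has mean $p$ and equals zero with probability $\theta/2$. At the first step of the block, therefore,
$$PV_A=\alpha_{j+1},\qquad PV_A-PV_B=u_j+c_j+\theta c_j/2\le u_{j+1}.$$
The edge $B\to A$ is thus optimal for the opponent, and $V_B=\alpha_{j+1}-u_{j+1}$. Solving (A7) gives $\alpha_n=a'+s'\theta$. ∎

Hence the initial values of the two tasks differ by at least $16^{-D}\ge3\varepsilon$.

### A4.3 The Type Is Hard to Observe

The states generated by an algorithm form a tree. For $1\le d\le D$, a *$d$-algorithm* grows this tree through the first $d$ phases. Its only informative operation is to query the status of a state at the closing step of phase $d$. A *$0$-algorithm* can only query the type of the first phase.

**Lemma A5.** *For every $d$-algorithm there is a $(d-1)$-algorithm that, on each task, has the same output distribution and at most $2p$ times the expected number of queries.*

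*Proof.* We simulate phase $d$ ourselves. Each state at the start of this phase is the root of a subtree, whose type can be obtained by one query. We condition on all these types, but read them only when necessary.

Call two trials *siblings* if they leave the same state. Given the types, different families of siblings are independent. Within a family, the first trial to be evaluated succeeds with probability $p$ under either type. Given the type and the evaluated siblings, each further trial succeeds with a probability in $[0,2p]$.

We leave all trials unevaluated until a status is queried. Then we evaluate, in order, the unevaluated trials of phase $d$ on the path to the queried state. Thus, within the phase, every ancestor trial of an evaluated trial is evaluated. It follows that only the earliest unevaluated trial on the path can have an evaluated sibling. All later trials are drawn with success probability $p$, without reading the type.

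For the earliest trial we draw a uniform number $U\in[0,1]$. If $U>2p$, the trial fails under both types. Otherwise we query the type and compare $U$ with the conditional success probability.

The answers have the correct joint distribution. Each original query causes at most one new query, and does so with conditional probability at most $2p$. ∎

*Proof of Theorem 2.* Availability and contributions depend only on the time. Hence an algorithm that simulates an expected number $Q$ of terminal states yields a $D$-algorithm with at most $Q$ expected queries. By Lemma A4, it identifies the type of the first phase with probability at least $2/3$.

Applying Lemma A5 $D$ times gives a $0$-algorithm with the same output distributions and at most $(2p)^DQ$ expected queries. Until its first query, this algorithm behaves identically on both tasks. Its two output distributions have total variation distance at least $1/3$. It must therefore make a query with probability at least $1/3$. We conclude that
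$$Q\ge\frac13(2n)^D\ge\frac13\Big(\frac T{2D}\Big)^D.\qquad∎$$

## A5 References

[1] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, J. Brandstetter, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. *NeurIPS*, 2019. arXiv:1806.07857.

[2] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[3] S. Ben-David and R. Kothari. Randomized query complexity of sabotaged and composed functions. *Theory of Computing*, 14, 2018.

[4] R. Carmona and M. Ludkovski. Pricing asset scheduling flexibility using optimal switching. *Applied Mathematical Finance*, 15, 2008.

[5] R. Carmona and N. Touzi. Optimal multiple stopping and valuation of swing options. *Mathematical Finance*, 18, 2008.

[6] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

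[7] Y. Chen. PhD thesis, Cornell University, 2021.

[8] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018. Later titled: Polynomial time algorithm for optimal stopping with fixed accuracy.

[9] P. Dupuis and H. Wang. Optimal stopping with random intervention times. *Advances in Applied Probability*, 34, 2002.

[10] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[11] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

[12] D. N. Hoover and H. J. Keisler. Adapted probability distributions. *Transactions of the American Mathematical Society*, 286, 1984.

[13] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[14] P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 26, 1979.

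[15] T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

[16] S. R. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.

[17] I. Sonin. The elimination algorithm for the problem of optimal stopping. *Mathematical Methods of Operations Research*, 49, 1999.

[18] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023. arXiv:2301.04095.
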